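# Overlapping Partitions in Differentially Private Theil-Sen Regression: A Lower Bound and a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The private multivariate Theil-Sen estimator partitions $n$ points into blocks of size $d$, repeats this $\ell$ times, fits every block exactly, and aggregates the fits with privacy budget $\varepsilon/\ell$ per fit. On Gaussian data with noise level $\sigma$, its known error bound has privacy term $\tilde O(\sigma d^{3/2}/\varepsilon n)$ per coordinate. We ask whether any choice of $\ell$ and any aggregator can do better under this accounting. For $\ell\le\min\{d,n/d\}/\mathrm{polylog}(d)$ the answer is no. For $\ell=2d$ and $n\ge\tilde\Omega(d^{3/2}/\varepsilon)$, a computationally inefficient aggregator reduces this term by a factor of about $d$ and attains the minimax rate up to logarithms. So for $n\ge\max\{d^2,\tilde\Omega(d^{3/2}/\varepsilon)\}$ the privacy cost has a threshold at $\ell=d$, up to logarithmic factors. These results assume large $d$, $n\le2^{\sqrt d}$, $\varepsilon\le1$ and $0<\delta\le\varepsilon/d$. The lower bound is a fingerprinting argument for dependent samples.

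## 1 Introduction

**Background & Motivation** Suppose that $x_i\leftarrow\mathcal N(0,I_d)$ and $y_i=\langle\theta^*,x_i\rangle+\sigma z_i$, where $z_i\leftarrow\mathcal N(0,1)$ independently and $\sigma>0$. The algorithm of [Anon22] draws $\ell$ random partitions of the data into blocks of size $d$, interpolates each block, and releases a differentially private (DP) median of each coordinate of the fits. For $\theta^*\in[-r,r]^d$ and $\ell=1$, its stated $\ell_\infty$ error under $(\varepsilon,\delta)$-DP is

$$\sigma\cdot\tilde O\left(\frac{d^{3/2}}{\varepsilon n}+\sqrt{\frac dn}\right)+\frac1r. \tag{1}$$

For unrestricted algorithms, the minimax error per coordinate is $\sigma(\sqrt d/\varepsilon n+1/\sqrt n)$ up to logarithms [CWZ21; CWZ23; LKO22]. The privacy term of (1) is larger by a factor of $d$.

Two things could be changed: the median and the number of partitions. The experiments of [Anon22] show no benefit from $\ell\in\{10,20\}$, and its theorem takes $\ell=1$. *How far can (1) be improved by choosing $\ell$ and the aggregator optimally?*

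**Inspiration for Our Approach** An exact fit has a multivariate Cauchy distribution, with Fisher information about $1/\sigma^2$ in each direction. If the $N=\ell n/d$ fits were independent, fingerprinting would force error $\sigma\sqrt d/((\varepsilon/\ell)N)=\sigma d^{3/2}/\varepsilon n$, whatever $\ell$ is.

But the fits are dependent. The $\ell$ fits whose blocks contain point $i$ all lie on the hyperplane $\{\theta:\langle\theta,x_i\rangle=y_i\}$. Once $\ell$ is well above $d$, they determine this hyperplane redundantly, so the list of fits is an error-correcting encoding of the data. We show that an aggregator can exploit this. We also show that, when $n\ge d^2$, dependence is of no use until $\ell$ is nearly $d$.

### 1.1 Our Algorithm

We first define the class of algorithms. Assume that $d$ divides $n$.

A *design* is a list $S_1,\dots,S_N$ of $d$-element subsets of $[n]$, called blocks. The *fit* $\theta_j$ solves $\langle\theta_j,x_i\rangle=y_i$ for all $i\in S_j$, with any fixed convention for singular blocks. Unless stated otherwise, the design consists of $\ell$ independent uniformly random partitions, so $N=\ell n/d$.

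An *aggregator* is a randomized map from the design and $\Theta=(\theta_1,\dots,\theta_N)$ to an estimate $\hat\theta$. It is *admissible* if, for every design, it is $(\varepsilon/\ell,\delta/3\ell)$-DP with respect to replacing one fit. For $\varepsilon\le1$, group privacy then makes the whole algorithm $(\varepsilon,\delta)$-DP. This is the accounting of [Anon22], whose median is admissible when suitably calibrated.

Our aggregator keeps the coordinatewise exponential mechanism and changes its loss. Let $\lambda=C_0\sqrt{\log(n/\beta)}$, where $C_0$ is a large universal constant. Call a dataset $(X,y)$ with least-squares residual vector $\hat e$ *regular* if:

- every block matrix $X_{S_j}$ is invertible, $\|x_i\|_2=\sqrt d$ for all $i$, and $X^TX\succeq\frac n2I$;
- $\|(X^TX)^{-1}x_i\|_\infty\le\lambda/n$ for all $i$;
- $\|\hat e\|_\infty\le\lambda\|\hat e\|_2/\sqrt n$.

> **Algorithm 1** Decoding aggregator.
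>
> **Input:** A design and fits $\Theta$. **Parameters:** $\varepsilon,\delta,\beta,r$.
>
> Let $\mathcal R=\{-r,-r+\frac1r,\dots,r\}$ and $\varepsilon_1=\varepsilon\big/\big(3\ell\sqrt{d\log(3\ell/\delta)}\big)$.
>
> **for** $k\in[d]$ **do**
> 1. For $t\in\mathcal R$, let $L_k(t)$ be the least number of entries of $\Theta$ that must be replaced to obtain the fits of a regular dataset whose $k$-th least-squares coefficient rounds to $t$. If there is no such dataset, let $L_k(t)=N$.
> 2. Sample $\hat\theta_k\in\mathcal R$ with probability proportional to $\exp(-\varepsilon_1L_k(\hat\theta_k)/2)$.
>
> **return** $\hat\theta$.

Rounding is to the nearest point of $\mathcal R$. The algorithm does not need to know $\sigma$.

### 1.2 Our Results

Both theorems concern the Gaussian model above. The constants $C,c>0$ are universal, and probabilities are over the data, the design and the aggregator.

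**Theorem 1.1 (Main Result).** *Let $d\ge C$, $n\le2^{\sqrt d}$, $0<\varepsilon\le1$, $0\le\delta\le\varepsilon/d$ and*

$$1\le\ell\le\frac{\min\{d,n/d\}}{(\log d)^C}.$$

*For every $\sigma>0$ and every admissible aggregator, there is $\theta^*\in[-1,1]^d$ such that*

$$\mathbb P\left[\frac{\|\hat\theta-\theta^*\|_2}{\sqrt d}\ge c\cdot\min\left\{1,\frac{\sigma d^{3/2}}{\varepsilon n}\right\}\right]\ge\frac1{20}.$$

*If we assume only that the whole algorithm is $(\varepsilon,\delta)$-DP in the data for each fixed design, then the same holds with $\varepsilon\ell n$ in place of $\varepsilon n$.*

Since $\|\cdot\|_\infty\ge\|\cdot\|_2/\sqrt d$, this also bounds the $\ell_\infty$ error from below.

**Theorem 1.2 (Above the Threshold).** *Let $0<\varepsilon\le1$, $\delta,\beta\in(0,1/2)$ and $r\in\mathbb N$. Algorithm 1 is admissible. Suppose that*

$$2d\le\ell\le\frac n{12},\qquad d\ge C\log\frac n\beta,\qquad n\ge\frac{Cd^{3/2}\sqrt{\log(\ell/\delta)}}{\varepsilon}\log\frac{dr}\beta.$$

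*Then for all $\theta^*\in[-r,r]^d$ and $\sigma>0$, with probability at least $1-\beta$,*

$$\|\hat\theta-\theta^*\|_\infty\le\sigma\cdot O\left(\frac{\sqrt{d\log(\ell/\delta)}}{\varepsilon n}\log\frac{dr}\beta\log\frac n\beta+\sqrt{\frac{\log(d/\beta)}n}\right)+\frac1r.$$

**Size of the Jump** Take $\sigma=1$, $r=n$, $\delta=n^{-2}$ and $d$ large. The table gives the error of the best admissible aggregator.

| | every $\ell\le d/(\log d)^C$ | $\ell=2d$ |
|---|---|---|
| $n=d^2,\ \varepsilon=1$ | $\Omega(d^{-1/2})$ | $\tilde O(d^{-1})$ |
| $n=d^3,\ \varepsilon=1/d$ | $\Omega(d^{-1/2})$ | $\tilde O(d^{-3/2})$ |

In both rows, (1) gives $\tilde O(d^{-1/2})$. Thus the median with a single partition is optimal, up to logarithms, among all admissible aggregators that use up to $d/(\log d)^C$ partitions. Slightly more partitions give the minimax rate.

**Other Privacy Analyses** The last sentence of Theorem 1.1 covers every algorithm that sees the data only through the fits and does not rely on a secret design. In the stated range, its lower bound exceeds the minimax privacy term by a factor of order $d/\ell$. So no sharper privacy analysis can make a small number of partitions minimax optimal. We do not claim that the factor $d/\ell$ is tight.

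**Limitations** For $n<d^2$, the lower bound reaches only $\ell\approx n/d$, so we do not locate the threshold there. Algorithm 1 is an existence result, and we do not know how to run it in polynomial time. Our lower bound concerns the privacy term of (1), which is the dominant term when $n\le d^2/\varepsilon^2$.

### 1.3 Related Work

Sample-and-aggregate, including the option of overlapping blocks, is due to Nissim, Raskhodnikova, and Smith [NRS07]. Amin et al. [AJRV23] aggregate regression fits on disjoint blocks using Tukey depth. Recent work uses overlapping subsets to evaluate general or monotone black-box functions privately [LRSS25; SS26; BLMS26; AAS26]. The lower bounds in [LRSS25; SS26; BLMS26] concern the number and size of the queries to an adversarially chosen function. Theorem 1.1 instead concerns one natural solver on Gaussian data.

Near-optimal private regression with full access to the data is known [LKO22; BHH+24]. What is new in Theorem 1.2 is that the optimal rate can be reached from exact fits with budget $\varepsilon/\ell$ per fit. Its loss is an inverse sensitivity score [AD20], as in the reductions from privacy to robustness [HKMN23; AUZ23]. Our regularity conditions and stability lemma adapt the leverage and residual analysis of Brown et al. [BHH+24]. The decoding argument follows expander codes [SS96].

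The lower bound builds on fingerprinting [BUV14; BSU17] and its formulation through scores [CWZ21; CWZ23; KMS22]. Those arguments use independent samples. We need the score of one fit conditioned on all the others. Bounding it requires showing that the normal vector of a random hyperplane stays delocalized after linear measurements of every row are revealed. For the unconditional problem, see Nguyen and Vu [NV18].

## A Proof of Main Result

We prove a bound for any fixed design. Define its *overlap* as

$$q=\max\Big\{1,\ \max_j\max_{i\in S_j}\sum_{k\ne j:\ i\in S_k}\big(|S_j\cap S_k|+1\big)\Big\}.$$

**Proposition A.1 (Fixed Designs).** *There is a universal $C_1$ such that the following holds. Let $d\ge C_1$, $q\le d/(\log d)^{C_1}$, $0<\varepsilon_0\le1$ and $\delta_0\le\varepsilon_0/d$. Suppose that $\hat\theta$ is computed from the fits and is $(\varepsilon_0,\delta_0)$-DP with respect to replacing either (i) one fit or (ii) one data point. Let*

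$$\rho=\min\left\{1,\frac{\sigma\sqrt d}{192\,\varepsilon_0N}\right\}$$

*and draw $\theta^*$ uniformly from $[-\rho,\rho]^d$. Then $\mathbb P[\|\hat\theta-\theta^*\|_2\ge\rho\sqrt d/5]\ge0.052$.*

The proof has three steps. First, we bound the score of one fit after a $q$-dimensional projection of each of its rows is revealed. Second, we show that such projections, together with the rows outside the block, determine all the other fits. Third, we sum the resulting fingerprinting inequalities over the blocks.

**One Block** Put $D=d+1$, and identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$. Let $W=[X\ z]\in\mathbb R^{d\times D}$ have independent standard Gaussian rows $w_1,\dots,w_d$, and let $\zeta=X^{-1}z$. Fix orthogonal projections $P_1,\dots,P_d$ on $\mathbb R^D$ of rank $q$, where $d$ and $q$ are as in Proposition A.1. Write

$$Q_i=I-P_i,\qquad a_i=P_iw_i,\qquad a=(a_1,\dots,a_d).$$

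A random variable is *adapted* if it is a measurable function of $a$. Unmarked norms are Euclidean or operator norms.

**Lemma A.2 (Conditional Score).** *There is an integrable random vector $s=s(W)\in\mathbb R^d$ with these properties.*

*(a) For almost every $a$, we have $\mathbb E[s\mid a]=0$, and $\mathbb E[\nabla g(\zeta)\mid a]=\mathbb E[g(\zeta)s\mid a]$ for all $g\in C_c^\infty(\mathbb R^d)$.*

*(b) For every adapted $h$ with $\|h\|\le1$, we have $\mathbb E|\langle h,s\rangle|\le4$.*

It is essential that $h$ may depend on $a$, because the aggregator sees the other fits.

Let $v$ be a unit vector spanning $\ker W$, with a uniformly random sign. Then $\zeta=-(v_1,\dots,v_d)/v_D$. Let $m_i$ be the $i$-th column of the pseudoinverse of $W$, so that $m_i\perp v$ and $\sum_im_iw_i^T=I-vv^T$. Define

$$t_i=\|P_iv\|^2,\qquad\alpha_i=\langle a_i,v\rangle,\qquad\eta=\sum_{i=1}^d\frac{\alpha_iw_i-P_iv-\langle m_i,P_iv\rangle w_i}{1-t_i},$$

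and let $\eta^\perp=(I-vv^T)\eta$.

We record a moment bound. The number $1/\|m_i\|$ is the distance from $w_i$ to the span of the other rows, so $\|m_i\|^{-2}\sim\chi_2^2$. Hence

$$\mathbb P[\|m_i\|^2>t]\le\frac1{2t}. \tag{2}$$

Also $1-t_i\sim\mathrm{Beta}(\frac{D-q}2,\frac q2)$, so $\mathbb E(1-t_i)^{-21}=O(1)$. Hölder's inequality with exponents $21,\frac74,21$ shows that

$$Y_i:=\frac{(1+\|w_i\|)^2(1+\|m_i\|)}{1-t_i}\quad\text{satisfies}\quad\|Y_i\|_{L^{3/2}}=O(d). \tag{3}$$

In particular, $\|\eta\|_{L^{3/2}}=O(d^2)$.

**Lemma A.3 (Integration by Parts).** *For almost every $a$ and every smooth tangent vector field $b$ on the unit sphere with $b(-v)=-b(v)$,*

$$\mathbb E[\operatorname{div}b(v)\mid a]=\mathbb E[\langle b(v),\eta\rangle\mid a].$$

*Proof.* Let $c_i=Q_iv/(1-t_i)$ and $U_i=\langle w_i,b(v)\rangle c_i$. Then $\langle c_i,v\rangle=1$. The vector $U_i$ lies in the range of $Q_i$ and does not depend on the sign of $v$. Given $a$, the vectors $Q_iw_i$ are independent standard Gaussians on the ranges of the $Q_i$. Gaussian integration by parts gives

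$$\mathbb E[\operatorname{tr}(\partial U_i/\partial w_i)\mid a]=\mathbb E[\langle w_i,U_i\rangle\mid a]. \tag{4}$$

To justify (4), note that $U_i$ is smooth unless $W$ is rank deficient or fails to be injective on the range of $P_i$. These are algebraic sets of codimension at least 2, so almost every line in a fixed direction avoids them. Moreover, $U_i$, its derivative and $\langle w_i,U_i\rangle$ are bounded by a $b$-dependent constant times $Y_i$. So (4) follows from the one-dimensional identity and Fubini's theorem.

Differentiating $Wv=0$ shows that moving $w_i$ in direction $\xi$ moves $v$ in direction $-\langle\xi,v\rangle m_i$. Write $\partial_m$ for differentiation on the sphere in direction $m$. Differentiating $\langle c_i,v\rangle=1$ gives $\langle\partial_mc_i,v\rangle=-\langle c_i,m\rangle$. Therefore

$$\operatorname{tr}(\partial U_i/\partial w_i)=\langle b,c_i\rangle-\langle w_i,\partial_{m_i}b\rangle+\langle w_i,b\rangle\langle m_i,c_i\rangle.$$

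Since $\sum_im_iw_i^T=I-vv^T$, we have $\sum_i\langle w_i,\partial_{m_i}b\rangle=\operatorname{div}b$. Summing (4) over $i$ yields

$$\mathbb E[\operatorname{div}b\mid a]=\sum_i\mathbb E\big[\langle b,c_i\rangle+\langle w_i,b\rangle(\langle m_i,c_i\rangle-\langle w_i,c_i\rangle)\bigm|a\big].$$

The vectors $b,m_i,w_i$ are orthogonal to $v$, so we may replace $c_i$ by $-P_iv/(1-t_i)$. This gives the claim. ∎

The next lemma shows that $\eta$ is approximately a linear function of $v$, with a small adapted coefficient matrix.

**Lemma A.4 (Linearization).** *There is a universal $K$, independent of $C_1$ once $C_1$ is large, such that the following holds with $\Gamma=\sqrt q(\log d)^K$. There is an adapted symmetric matrix $B$ with $\|B\|\le\Gamma\sqrt d$ such that, for each adapted $u\in\mathbb R^D$ with $\|u\|\le1$,*

$$\langle u,\eta^\perp\rangle=\langle Bu,v\rangle-\langle u,v\rangle\langle v,Bv\rangle+R,$$

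*where, for some event $\mathcal E$, we have $\mathbb E[R^2\mathbf 1_{\mathcal E}]\le\Gamma^2$ and $\mathbb E[\|\eta\|\mathbf 1_{\mathcal E^c}]\le1$.*

*Proof.* In this proof, $Y=\tilde O(y)$ means that $|Y|\le y(\log d)^{O(1)}$ outside an event of probability $e^{-\Omega(\log^2d)}$, with universal constants.

*Change of measure.* In the *planted* law, $v$ is uniform on the sphere, and given $v$ the rows are independent $\mathcal N(0,I-vv^T)$ vectors. The linear Blaschke–Petkantschin formula [SW08, Thm. 7.2.1] says that the true law of $(v,W)$ has density proportional to $V=\det(WW^T)^{1/2}$ with respect to the planted law.

Under the planted law, $V$ is a product of independent variables $\chi_1,\dots,\chi_d$. We have $\mathbb E\chi_k\cdot\mathbb E\chi_{k+1}=k$ and $\mathbb E\chi_{k+1}\le\sqrt{k+1}$. Hence $\mathbb EV^2/(\mathbb EV)^2\le\prod_k\frac{k+1}k=D$. By Cauchy–Schwarz, an event of planted probability $p$ has true probability at most $\sqrt{Dp}$. So $\tilde O$ bounds under the planted law also hold under the true law.

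*Basic estimates.* Let $\tau=q/D$, and let $A$ be the matrix with rows $a_i$. Chi-squared concentration gives

$$t_i=\tau+\tilde O(\sqrt q/d),\qquad\|W\|=\tilde O(\sqrt d).$$

In particular, we may assume that $t_i\le1/2$ for all $i$.

For independent centered symmetric $D\times D$ matrices $Z_i$ with $\|Z_i\|\le L$ and $\|\sum_i\mathbb EZ_i^2\|\le\nu$, the matrix Bernstein inequality [Tro12] states that

$$\mathbb P\Big[\Big\|\sum_iZ_i\Big\|\ge t\Big]\le2De^{-t^2/(2\nu+2Lt/3)}.$$

Under the true law, $\mathbb E(a_ia_i^T-P_i)^2=(q+1)P_i$. Truncating at $\|a_i\|^2\le q\log^3d$ changes the means negligibly. We obtain

$$\Big\|A^TA-\sum_iP_i\Big\|=\tilde O(\sqrt{qd}),\qquad\|A\|=\tilde O(\sqrt d).$$

Consequently $B_0=A^TA/(1-\tau)-\sum_iP_i$ has norm $\tilde O(\sqrt{qd})$. Let $B=B_0$ if $\|B_0\|\le\Gamma\sqrt d$, and $B=0$ otherwise.

*Decomposition.* Define $\xi_i\perp v$ by

$$w_i=a_i-\frac{\alpha_i}{1-t_i}Q_iv+\xi_i.$$

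Substitute this into the term $\alpha_iw_i$ of $\eta$, and use $Q_iv=v-P_iv$. Up to a multiple of $v$, we get $\eta=B_0v+R_1+R_2+R_3+R_4$, where

$$R_1=\sum_i\Big(\frac1{1-t_i}-\frac1{1-\tau}\Big)\alpha_ia_i,\qquad R_2=\sum_i\frac{\alpha_i^2-t_i(1-t_i)}{(1-t_i)^2}P_iv,$$

$$R_3=\sum_i\frac{\alpha_i\xi_i}{1-t_i},\qquad R_4=-\sum_i\frac{\langle m_i,P_iv\rangle}{1-t_i}w_i.$$

We bound the first three remainders under the planted law. Given $v$, the $\alpha_i$ are independent $\mathcal N(0,t_i(1-t_i))$ variables, so $\|\alpha\|=\tilde O(\sqrt q)$. Given $(v,a)$, the $\xi_i$ are independent centered Gaussians with covariance at most $I$.

- We have $\|R_1\|\le\|A\|\cdot\|\alpha\|\cdot\tilde O(\sqrt q/d)=\tilde O(q/\sqrt d)=\tilde O(\sqrt q)$.
- Given $v$, we can write $R_2=\sum_i(G_i^2-1)\gamma_i$, where the $G_i$ are independent standard Gaussians and the $\gamma_i$ are fixed vectors with $\|\gamma_i\|\le2t_i^{3/2}$. Bernstein's inequality in each coordinate gives $\|R_2\|^2=\tilde O(\sum_it_i^3)=\tilde O(q)$.
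- Since $u$ is adapted, $\langle u,R_3\rangle$ is a centered Gaussian given $(v,a)$, with variance at most $4\|\alpha\|^2$. So it is $\tilde O(\sqrt q)$. Also $R_3\perp v$.

We bound $R_4$ under the true law. By rotation invariance, $(m_i/\|m_i\|,v)$ is a uniformly random orthonormal pair. Hence

$$\langle m_i,P_iv\rangle=\|m_i\|\cdot\tilde O(\|P_iv\|/\sqrt d)=\|m_i\|\cdot\tilde O(\sqrt q/d).$$

Therefore $\|R_4\|=\tilde O(\sqrt q)\cdot M$, where $M^2=\frac1d\sum_i\|m_i\|^2$.

Let $\mathcal E$ be the event that all these bounds hold, that $B=B_0$, and that $\max_i\|m_i\|\le d^{50}$. On $\mathcal E$ we have $|R|\le\sqrt q(\log d)^{O(1)}(1+M)$. By (2), $\mathbb E[M^2\mathbf 1_{\mathcal E}]=O(\log d)$ and $\mathbb P[\mathcal E^c]\le d^{-90}$. The first of these gives the bound on $R$. The second, with (3) and Hölder's inequality, gives $\mathbb E[\|\eta\|\mathbf 1_{\mathcal E^c}]\le O(d^2)\cdot d^{-30}\le1$. ∎

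*Proof of Lemma A.2.* We use the fields $b_{u,u'}(v)=\langle u',v\rangle(u-\langle u,v\rangle v)$. Their divergence on the sphere is $\langle u,u'\rangle-D\langle u,v\rangle\langle u',v\rangle$.

For $h\in\mathbb R^d$, the field $b=-b_{h,e_D}$ translates $\zeta$ with velocity $h$. Apply Lemma A.3 to $b$ and to $g(\zeta)b$. This proves (a), with $s$ defined by

$$\langle h,s\rangle=-v_D\langle h,\eta^\perp\rangle-Dv_D\langle h,v\rangle. \tag{5}$$

For (b), we first show that no adapted direction correlates well with $v$. Let

$$\kappa=D\cdot\sup\big\{\mathbb E\langle u,v\rangle^2:\ u\text{ adapted},\ \|u\|\le1\big\}.$$

Choose $C_1$ so large that $\Gamma\le\sqrt d/8$. The vector $Bu$ in Lemma A.4 is itself adapted, so

$$\big\|\langle u,\eta^\perp\rangle\mathbf 1_{\mathcal E}\big\|_{L^2}\le2\Gamma\sqrt d\sqrt{\kappa/D}+\Gamma\le\sqrt D\Big(\frac{\sqrt\kappa}4+\frac18\Big). \tag{6}$$

Lemma A.3 applied to $b_{u,u}$ gives

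$$D\,\mathbb E\langle u,v\rangle^2=\mathbb E\|u\|^2-\mathbb E[\langle u,v\rangle\langle u,\eta^\perp\rangle].$$

Split the last expectation over $\mathcal E$ and $\mathcal E^c$, use Cauchy–Schwarz and (6), and take the supremum over $u$. This gives

$$\kappa\le2+\frac\kappa4+\frac{\sqrt\kappa}8,\qquad\text{and hence}\qquad\kappa\le4.$$

Finally, $\mathbb Ev_D^2=1/D$. So (5), (6) and Cauchy–Schwarz give

$$\mathbb E|\langle h,s\rangle|\le\Big(\frac{\sqrt\kappa}4+\frac18\Big)+1+\sqrt\kappa\le4.\qquad∎$$

**Many Blocks** Now let $w_i=(x_i,z_i)$ for all $i\in[n]$. The fits are $\theta_j=\theta^*+\sigma\zeta_j$, where $\zeta_j$ is determined by the kernel of the rows of block $j$.

Fix $j$ and condition on the rows outside $S_j$. For each block $k\ne j$ that meets $S_j$, let $H_k$ be the orthogonal complement of the rows in $S_k\setminus S_j$. It has dimension $|S_j\cap S_k|+1$ almost surely. For $i\in S_j$, choose measurably a rank-$q$ projection $P_i$ whose range contains every $H_k$ with $k\ne j$ and $i\in S_k$. The definition of $q$ makes this possible.

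Let $s_j$ be the score of Lemma A.2 for these projections. Obtain $(w_i')$ from $(w_i)$ by redrawing $Q_iw_i$ independently for every $i\in S_j$. Let $\Theta'$ be the resulting list of fits.

**Lemma A.5 (Changing One Fit).** *The fits $\theta_k$ with $k\ne j$ are determined by $\theta^*$, the rows outside $S_j$, and $a$. Almost surely, $\Theta$ and $\Theta'$ differ only in entry $j$, and they are the fits of two datasets that differ in one point.*

*Proof.* If block $k\ne j$ meets $S_j$, its kernel is

$$\{u\in H_k:\ \langle a_i,u\rangle=0\text{ for all }i\in S_j\cap S_k\}.$$

Every other block is untouched. This proves the first two claims.

For the last claim, let $v$ and $v'$ be the old and new normal vectors of block $j$, and fix $i_0\in S_j$. For $i\in S_j\setminus\{i_0\}$, add to $w_i$ the element of $\operatorname{span}(Q_iv,Q_iv')$ that makes it orthogonal to both $v$ and $v'$. Call the result $\tilde w_i$. Complete these rows with $w_{i_0}$ in one dataset and with $w'_{i_0}$ in the other, keeping the rows outside $S_j$.

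The two datasets are neighbours, and both have the same $a$ as before. So their fits are $\Theta$ and $\Theta'$, provided that each pair $Q_iv,Q_iv'$ is linearly independent and both new versions of block $j$ have rank $d$.

These conditions say that certain rational functions are defined and nonzero. The functions live on the linear space of pairs $(w_i,w_i')_{i\in S_j}$ with $P_iw_i=P_iw_i'$, where our random pair has a density. It therefore suffices to find one pair that satisfies the conditions.

Take generic $(w_i)$ and redraw only $Q_{i_0}w_{i_0}$. Then $v$ and $v'$ span the plane orthogonal to the other $d-1$ rows. This plane is generic, so each $Q_i$ is injective on it. Moreover $\tilde w_i=w_i$, so both blocks have rank $d$. ∎

We now combine the lemmas.

*Proof of Proposition A.1.* Clip $\hat\theta$ to $[-\rho,\rho]^d$, which can only reduce the error. Let $\Lambda$ be the diagonal matrix with entries $(\rho^2-(\theta_k^*)^2)/2$. We claim that

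$$\mathbb E\langle\theta^*,\hat\theta\rangle=\frac1\sigma\sum_{j=1}^N\mathbb E\langle\Lambda\hat\theta,s_j\rangle. \tag{7}$$

Let $F(\Theta)=\mathbb E[\hat\theta\mid\Theta]$, and suppose first that $F$ is smooth and compactly supported. Integration by parts against the uniform prior gives

$$\mathbb E[\theta_k^*F_k(\Theta)]=\sum_j\mathbb E\left[\Lambda_{kk}\frac{\partial F_k}{\partial(\theta_j)_k}\right].$$

By Lemmas A.5 and A.2(a), the $j$-th term equals $\mathbb E[\Lambda_{kk}F_k(\Theta)(s_j)_k]/\sigma$. Summing over $k$ gives (7). Both sides of (7) integrate $F$ against finite signed measures, so the identity extends to all bounded measurable $F$.

Fix $j$, and let $\hat\theta'$ be the clipped output on $\Theta'$. Put $Z=\langle\Lambda\hat\theta,s_j\rangle$ and $Z'=\langle\Lambda\hat\theta',s_j\rangle$. Both $\Lambda\hat\theta$ and $\Lambda\hat\theta'$ have norm at most $L=\rho^3\sqrt d/2$.

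The vector $\Lambda\hat\theta'$ depends only on the rows outside $S_j$, on $a$, and on independent randomness. Lemma A.2 therefore gives

$$\mathbb EZ'=0,\qquad\mathbb E|Z'|\le4L,\qquad\mathbb E\|s_j\|\le4d.$$

Condition on $\theta^*$ and on both sets of rows. Under either (i) or (ii), Lemma A.5 shows that $\hat\theta$ and $\hat\theta'$ are $(\varepsilon_0,\delta_0)$-indistinguishable. Integrating the privacy inequality over the tails of the positive and negative parts of $Z$ and $Z'$ gives

$$\mathbb EZ\le\mathbb EZ'+(e^{\varepsilon_0}-1)\mathbb E|Z'|+2\delta_0L\,\mathbb E\|s_j\|\le16\varepsilon_0L.$$

By (7) and the choice of $\rho$,

$$\mathbb E\langle\theta^*,\hat\theta\rangle\le\frac{8\varepsilon_0N\rho^3\sqrt d}\sigma\le\frac{\rho^2d}{24}.$$

Since $\mathbb E\|\theta^*\|^2=\rho^2d/3$, it follows that $\mathbb E\|\hat\theta-\theta^*\|^2\ge\rho^2d/4$. The squared error never exceeds $4\rho^2d$. So it is at least $\rho^2d/25$ with probability at least $(\frac14-\frac1{25})/4>0.052$. ∎

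*Proof of Theorem 1.1.* We use the following Chernoff bound [Hoe63]. If $Y$ is a sum of independent binomial or hypergeometric variables, then

$$\mathbb P[Y\ge t]\le2^{-t}\qquad\text{for }t\ge6\,\mathbb EY. \tag{8}$$

Fix a partition and a point $i$, and let $S_j$ be the block of that partition containing $i$. Each other partition contributes $2+Y$ to the sum defining $q$, where $Y$ is hypergeometric with mean at most $d^2/n$. By (8) and a union bound, with probability at least $0.99$,

$$q\le2\ell+\frac{6\ell d^2}n+\log_2(100n\ell)\le\frac d{(\log d)^{C_1}},$$

provided that $C$ is large enough.

For the first claim, apply Proposition A.1(i) with $(\varepsilon_0,\delta_0)=(\varepsilon/\ell,\delta/3\ell)$. For the second, apply Proposition A.1(ii) with $(\varepsilon_0,\delta_0)=(\varepsilon,\delta)$. In each case $\rho$ does not depend on the design, and $0.99\cdot0.052>1/20$. Averaging over the prior gives the required $\theta^*$. ∎

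## B Proof of Theorem 1.2

We treat privacy first and accuracy second.

**Proposition B.1 (Privacy).** *Algorithm 1 is admissible.*

*Proof.* Replacing one fit changes each $L_k(t)$ by at most 1. So each coordinate is $\varepsilon_1$-DP per fit [DR14, Thm. 3.10]. By [BS16], the $d$ coordinates together are $\varrho$-zCDP with $\varrho=d\varepsilon_1^2/2$, and hence $(\varrho+2\sqrt{\varrho\log(1/\delta_0)},\delta_0)$-DP for every $\delta_0>0$. For $\delta_0=\delta/3\ell$, the first parameter is at most $\varepsilon/\ell$. ∎

For accuracy, assume the hypotheses of Theorem 1.2. We show that changing few fits changes few data points, and that changing few points of a regular dataset barely moves its least-squares solution.

**Lemma B.2 (Decoding).** *With probability at least $1-\beta/4$, the following holds for every integer $1\le k\le n/(100d)$. Let $(X',y')$ have invertible blocks, and suppose that its fits differ from $\Theta$ in fewer than $k\ell/4$ entries. Then $(x_i',y_i')$ is a scalar multiple of $(x_i,y_i)$ for all but fewer than $k$ indices $i$.*

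*Proof.* We use three properties of the design.

1. Any two points share at most $d/2$ blocks.
2. Any two blocks share at most $d/2$ points.
3. Every set $I$ of $k\le n/(100d)$ points satisfies $\sum_j(|S_j\cap I|-1)_+\le k\ell/4$.

The counts in properties 1 and 2 have means at most $\ell d/n\le d/12$ and $d^2/n\le d/12$. By (8), these properties fail with probability at most $(n^2+N^2)2^{-d/2}$.

For property 3, place the points of $I$ into each partition one at a time. Each point lands in a block already containing a point of $I$ with conditional probability at most $kd/(n-k)\le1/99$. So the sum is dominated by $\mathrm{Bin}(k\ell,1/99)$. By (8), the failure probability is at most $\sum_{k\ge1}n^k2^{-k\ell/4}$. The total failure probability is at most $\beta/4$, because $\ell\ge2d$ and $d\ge C\log(n/\beta)$.

Next we show that, for any $d$ blocks containing a common point $i$, the vectors $(\theta_j,-1)$ are almost surely linearly independent. This is an easy case of a generic zero-pattern argument (compare [DSY14]).

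Relabel these blocks as $S_1,\dots,S_d$. Their normal vectors can be taken to be polynomials in the data, and the data have a density. So it suffices to exhibit one dataset for which the normal vectors are independent. Let row $i$ be $e_D$. Let every other row $p$ lie in $\mathbb R^d$, with coordinate $j$ equal to zero if $p\in S_j$ and generic otherwise. Then $e_j$ is orthogonal to every row of block $j$.

Consider the submatrix with rows $S_j\setminus\{i\}$ and columns $[d]\setminus\{j\}$. It has size $(d-1)\times(d-1)$. By properties 1 and 2, each of its rows and columns has at least $d/2$ generic entries. Hall's theorem gives a perfect matching among these entries, so the submatrix is nonsingular. The normal vectors are therefore $e_1,\dots,e_d$, as required.

Finally, call a point *damaged* if more than $\ell/2$ of its fits differ. If there were $k$ damaged points, property 3 would force more than $k\ell/2-k\ell/4$ fits to differ, contrary to assumption. An undamaged point keeps at least $d$ of its fits. Both $(x_i,y_i)$ and $(x_i',y_i')$ are then orthogonal to the same $d$ independent vectors in $\mathbb R^{d+1}$, so they are proportional. ∎

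**Lemma B.3 (Stability).** *Let $(X,y)$ and $(X',y')$ be regular and differ in at most $k\le n/(100d)$ points. Their least-squares solutions differ in $\ell_\infty$ by at most $5k\lambda^2\|\hat e\|_2/n^{3/2}$, where $\hat e$ is the residual vector of $(X,y)$.*

*Proof.* Let $I$ be the set of differing points, and let $H=X(X^TX)^{-1}X^T$. Regularity gives $\operatorname{tr}H_{II}\le2kd/n\le1/2$. So $G=(\mathrm{Id}-H_{II})^{-1}$ has norm at most 2.

By the Woodbury identity, deleting the points in $I$ changes the solution by $-(X^TX)^{-1}X_I^TG\hat e_I$. It decreases the residual sum of squares by $\hat e_I^TG\hat e_I$.

Each row of $(X^TX)^{-1}X_I^T$ has norm at most $\lambda\sqrt k/n$, and $\|\hat e_I\|\le\lambda\sqrt{k/n}\,\|\hat e\|$. So the solution moves by at most $2k\lambda^2\|\hat e\|/n^{3/2}$ in $\ell_\infty$. The same holds for $(X',y')$ with $\hat e'$, and the two deletions leave the same dataset.

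Comparing the residual sums of squares gives $(1-2k\lambda^2/n)\|\hat e'\|^2\le\|\hat e\|^2$. For $C$ large we have $\lambda^2\le25d$, and hence $\|\hat e'\|\le\sqrt2\|\hat e\|$. The triangle inequality completes the proof. ∎

**Lemma B.4 (Regularity).** *Multiply each data point $(x_i,y_i)$ by $\sqrt d/\|x_i\|$. This does not change the fits. With probability at least $1-\beta/4$, the rescaled dataset is regular, has $\|\hat e\|_2\le2\sigma\sqrt n$, and has least-squares solution within $O(\sigma\sqrt{\log(d/\beta)/n})$ of $\theta^*$ in $\ell_\infty$.*

*Proof.* Each of the following bounds fails with probability at most $\beta/40$ when $C_0$, and then $C$, are large enough.

All the original squared norms $\|x_i\|^2$ lie in $[d/2,2d]$. The rescaled covariates are independent and uniform on the sphere of radius $\sqrt d$. They are isotropic and subgaussian, so $X^TX\succeq\frac n2I$ [Ver18, Thm. 4.6.1].

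On this rotation-invariant event, $(X^TX)^{-1}x_i$ has a uniformly random direction and norm at most $2\sqrt d/n$. By a union bound, all coordinates of these vectors are at most $\lambda/n$ in absolute value.

Condition on the original covariates. The rescaled noise $\tilde z$ has independent centered Gaussian entries with variances in $[\sigma^2/2,2\sigma^2]$. Hence

$$n\sigma^2/4\le\|\tilde z\|^2\le4n\sigma^2,\qquad\|H\tilde z\|^2\le4d\sigma^2.$$

So $\hat e=(I-H)\tilde z$ satisfies $n\sigma^2/8\le\|\hat e\|^2\le4n\sigma^2$. Its entries are Gaussian with variance at most $2\sigma^2$, so $\|\hat e\|_\infty\le\lambda\sigma/\sqrt8\le\lambda\|\hat e\|/\sqrt n$.

Finally, the least-squares error is a centered Gaussian with covariance at most $(4\sigma^2/n)I$. A union bound over its coordinates gives the last claim. ∎

*Proof of Theorem 1.2.* Admissibility is Proposition B.1. Assume the events of Lemmas B.2 and B.4, and let $(X,y)$ be the rescaled dataset.

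Since $(X,y)$ is regular and has fits $\Theta$, every $L_k$ has minimum value 0. By the utility bound for the exponential mechanism [DR14, Thm. 3.11], with probability at least $1-\beta/2$,

$$L_k(\hat\theta_k)\le T:=\frac2{\varepsilon_1}\log\frac{2d|\mathcal R|}\beta\qquad\text{for all }k\in[d].$$

Put

$$k_*=\lfloor4T/\ell\rfloor+1=O\left(\frac{\sqrt{d\log(\ell/\delta)}}\varepsilon\log\frac{dr}\beta\right).$$

The hypothesis on $n$ gives $k_*\le n/(100d)$. In particular, $T<k_*\ell/4<N$.

Fix a coordinate $k$. Since $L_k(\hat\theta_k)<N$, there is a regular dataset $(X',y')$ whose fits differ from $\Theta$ in at most $T$ entries and whose $k$-th coefficient rounds to $\hat\theta_k$.

By Lemma B.2, all but fewer than $k_*$ of its points are multiples of the corresponding points of $(X,y)$. The covariate norms agree, so these multiples are $\pm1$. Negating a point changes neither regularity nor the least-squares solution. We may therefore assume that the two datasets differ in fewer than $k_*$ points.

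Lemmas B.3 and B.4 now place the $k$-th coefficient of $(X',y')$ within

$$\frac{10\sigma k_*\lambda^2}n+O\left(\sigma\sqrt{\frac{\log(d/\beta)}n}\right)$$

of $\theta_k^*$. Since $\theta_k^*\in[-r,r]$, rounding to $\mathcal R$ adds at most $1/r$. Substituting the values of $k_*$ and $\lambda$ gives the stated bound. ∎
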